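# The price of adaptivity in corruption-tolerant bandit learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kapoor, Patel and Kar (2019) introduced an adversary who sees the pulled arm and its reward, and may overwrite an $\eta$ fraction of every prefix of the play. We study what this adversary costs in uncorrupted regret. In the long run the cost is at most $2\eta$ per round on every learnable bandit problem with i.i.d. contexts, whatever the number of arms or the dimension. Below an exact breakdown point the regret is logarithmic. The price of adaptivity lies in the time needed to reach these guarantees. With $K$ arms and $T\ge\eta^{-2}$, the minimax regret is $\Theta(\min\{T,\ \eta T(1+K/\log(\eta^2KT))\})$. At gap $\Delta\ge4\eta$, the optimal coefficient of $\log T$ has order $(K/\Delta)e^{\Theta(\eta K/\Delta)}$. For linear contextual bandits, the horizon needed to bring the loss per round down to $D\eta$ is singly exponential when $\sqrt d\ll D\ll d$. It is doubly exponential, $\exp(\exp(\tilde\Theta(d/D^2)))$, when $D\ll\sqrt d$, even with only $O(D)$ arms per round. All lower bounds are information-theoretic.

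**Keywords** Robust learning · Bandit algorithms · Adaptive adversaries · Breakdown point

## 1 Introduction

A bandit algorithm that serves real users receives some feedback that is wrong. In many applications the amount of wrong feedback grows with the traffic, and its source can react to the algorithm.

*Click fraud:* an attacker who earns resources at a steady rate can save them until a rival's advertisement is displayed.

*Fake reviews:* a seller who must keep fake reviews below a fixed share of the total can still choose which products receive them, and when.

Kapoor et al. (2019) proposed two models of corruption at rate $\eta$. Their *stochastic* adversary corrupts each round with probability $\eta$. Their *adaptive* adversary chooses the rounds after seeing the arm and its reward, but may never have corrupted more than an $\eta$ fraction of the rounds played so far. They sought algorithms that tolerate a universal constant $\eta$ at a cost independent of the size of the problem.

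For the adaptive adversary, their analysis concerns linear bandits whose contexts satisfy a strong condition called subset regularity. They left open the multi-armed case, and the conditions on $\eta$ under which linear bandits admit sub-linear uncorrupted regret. Later general-purpose bounds give a loss of $K\eta$ or $d\eta$ per round, which is vacuous for constant $\eta$ on large problems.

We show that a size-independent cost is attainable without subset regularity, and we find the exact condition for sub-linear regret. We also show that any algorithm needs a very long time to get there. The table gives the horizon after which the worst-case regret per round is at most $D\eta$. Here $c,C$ are constants, $C\le D\le c/\eta$, and polynomial factors are omitted.

| Problem | Necessary | Sufficient |
|---|---|---|
| $K$ arms | $\exp(cK/D)$ | $\exp(CK/D)$ |
| Linear, $\mathrm{poly}(d)$ fixed arms, $D\ge C\sqrt d\log d$ | $\exp(cd/D)$ | $\exp(C(d/D)\log^2d)$ |
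| Linear contextual, $D\ge C\sqrt d$ | $\exp(cd/D)$ | $\exp(Cd^2/D^2)$ |
| Linear contextual, $D\le c\sqrt d$ | $\exp(\exp(cd/D^2))$ | $\exp(\exp(C(d/D^2)\log D))$ |

The hard instances in the last row are easy against the stochastic adversary. The two models are therefore doubly exponentially far apart. For fixed $\eta$, Theorem 3 shows that the horizon is never more than doubly exponential in the clean sample complexity.

### 1.1 Organization

Sect. 2 discusses earlier work and Sect. 3 fixes notation. Sect. 4 treats multi-armed bandits and Sect. 5 treats contextual bandits. Sect. 6 lists what remains open. The proofs are in the appendices.

## 2 Related works and our contributions

### 2.1 Corruption with a total budget

Lykouris et al. (2018) and Gupta et al. (2019) study an adversary with total budget $\mathcal C$ who acts before seeing the arm. If it acts afterwards, the optimal regret is $\tilde\Theta(\sqrt{KT}+K\mathcal C)$ for $K$ arms (Wang et al. 2024) and $\tilde\Theta(d\sqrt T+d\mathcal C)$ for linear bandits (Bogunovic et al. 2021; He et al. 2022). Liu et al. (2024) and Di and Gu (2026) extend this theory to adversarial rewards.

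With $\mathcal C=\eta T$, these are the best general upper bounds we know of for our setting. The matching lower bounds spend the budget at the start, which the prefix constraint forbids. We show that under this constraint the factors $K$ and $d$ eventually disappear, and we quantify how slowly.

### 2.2 Corruption at a fixed rate

Randomly placed corruptions are studied by Altschuler et al. (2019), Chen et al. (2021) and Agrawal et al. (2024). Niss and Tewari (2020) allow adaptive corruption of an $\eta$ fraction of the pulls *of each arm*. None of these adversaries can earn budget on one arm and spend it on another. That ability drives our lower bounds.

For i.i.d. samples, Blanc and Valiant (2025) show that adaptive and oblivious adversaries are equivalent up to a polynomial increase in sample size. Theorem 6 shows that no such equivalence holds between the two adversaries of Kapoor et al.

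### 2.3 Searching with lies

The prefix constraint appears earlier in search games (Aslam and Dhagat 1991; Dhagat et al. 1992). Borgstrom and Kosaraju (1993) showed that it makes some comparison problems exponentially expensive. The idea of repeating a question until the liar's savings are exhausted comes from this literature. Our multi-armed results combine it with sampling noise to obtain the minimax regret up to universal constants.

### 2.4 Misspecified linear bandits

When every mean is misspecified by $\eta$, reaching accuracy $D\eta$ can take $\exp(\Omega(d/D^2))$ queries (Du et al. 2020; Lattimore et al. 2020). Those instances have exponentially many arms. Our threshold is also at $\sqrt d$, but our lower bound is one exponential higher and uses $O(D)$ arms per round. Other tools are credited where they are used.

## 3 Notation

We write $[n]=\{1,\dots,n\}$, and $\mathbb I\{\cdot\}$ for an indicator. Vectors are boldface, and $\mathbf x^{\otimes k}$ is the $k$th tensor power. Total variation distance is denoted by TV. The letters $c,C$ denote positive universal constants that may change from line to line. Throughout, $\eta\in(0,1/2]$ and the horizon $T$ are known to the player.

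## 4 Robust multi-armed bandits

### 4.1 Problem setting

There are $K\ge2$ arms, with reward distributions on $[0,1]$ and means $\mu_i$. Let $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$, and let $\Delta_{\min}$ be the smallest positive gap.

**Problem Setting 1** Multi-armed bandits with an adaptive adversary

For $t=1,\dots,T$:

1. The player pulls an arm $I_t$.
2. A clean reward $r_t^*$ is drawn from that arm's distribution.
3. The adversary chooses $r_t\in[0,1]$, and the player observes only $r_t$.

### 4.2 Adversary model

The adversary knows the instance and the policy. It sees the history, $I_t$ and $r_t^*$. Its only constraint is

$$|\{s\le t:r_s\ne r_s^*\}|\le\eta t\qquad\text{for every }t.\tag{1}$$

Up to scaling the rewards and shifting the time index by one, this is the adversary of Kapoor et al. (2019, Sect. 5.2).

### 4.3 Notion of regret

We use the uncorrupted regret $\bar R_T^*=\mathbb E\sum_{t\le T}\Delta_{I_t}$. Let $\mathcal R_T$ be its minimax value over policies, instances and adversaries. Let $\mathcal R_T(\Delta)$ be the minimax value over instances with $\Delta_{\min}\ge\Delta$.

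### 4.4 A minimax regret lower bound

To learn about an arm, the player must pull it often enough to exhaust the adversary's savings. The time this takes finances the attack on the next arm. The costs of the arms therefore multiply.

**Theorem 1** *The following bounds hold already for Bernoulli rewards.*

*(a) For all $K,T,\eta$,*

$$\mathcal R_T\ge c\min\Big\{T,\ \sqrt{KT}+\eta T+\frac{\eta KT}{\log(2+\eta^2KT)}\Big\}.$$

*(b) If $2\eta\le\Delta\le1/8$, then*

$$\liminf_{T\to\infty}\frac{\mathcal R_T(\Delta)}{\log T}\ge c\,\frac K\Delta\,e^{c\eta K/\Delta}.$$

### 4.5 BURST-MAB: a minimax-optimal algorithm

Suppose $t$ rounds have been played. The routine $\mathrm{BURST}(\gamma,\delta)$ pulls one arm

$$n=\big\lceil 2\eta t/\gamma+2\gamma^{-2}\log(2/\delta)\big\rceil$$

times in a row and returns the average observed reward.

**Lemma 1** *Given the past, with probability at least $1-\delta$, the output of $\mathrm{BURST}(\gamma,\delta)$ is within $\eta+\gamma$ of the arm's mean. Consecutive bursts with parameters $(\gamma_l,\delta_l)$, started at time $t_0$, end by time*

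$$\Big(t_0+\sum_l\big(1+2\gamma_l^{-2}\log(2/\delta_l)\big)\Big)\prod_l(1+2\eta/\gamma_l).$$

We use bursts inside phased elimination (Even-Dar et al. 2006; Auer and Ortner 2010).

**Algorithm 1** BURST-MAB

*Input:* $\varepsilon\in(0,1/2]$ and $\delta\in(0,1]$. Set $J=\lceil\log_2(1/\varepsilon)\rceil$ and make all arms active.

1. For $j=1,\dots,J$, with $\gamma_j=2^{-j}$ and $\delta_j=4^{j-J}\delta$:
   - Estimate each active arm by $\mathrm{BURST}(\gamma_j,\delta_j/K)$.
   - Deactivate the arms whose estimate is more than $2(\eta+\gamma_j)$ below the largest.
2. In all remaining rounds, pull the arm with the largest estimate in phase $J$.

**Theorem 2** *Against every adversary satisfying (1), BURST-MAB has*

$$\bar R_T^*\le C(\eta+\varepsilon)\Big(\frac K{\varepsilon^2}e^{8\eta K/\varepsilon}\log\frac{2K}\delta+\delta T\Big)+2(\eta+\varepsilon)T\cdot\mathbb I\{\Delta_{\min}\le2\eta+2\varepsilon\}.$$

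**Corollary 1**

*(a) For $T\ge\eta^{-2}$, up to universal constants,*

$$\mathcal R_T\asymp\min\Big\{T,\ \eta T\Big(1+\frac K{\log(\eta^2KT)}\Big)\Big\}.$$

*(b) If $\Delta\ge4\eta$, then $\mathcal R_T(\Delta)\le C(K/\Delta)e^{64\eta K/\Delta}\log(KT)$.*

*(c) For every $K$, we have $\mathcal R_T(\Delta)=O(\log T)$ if $\eta<\Delta/2$, and $\mathcal R_T(\Delta)=\Omega(T)$ if $\eta>\Delta/2$.*

Thus logarithmic regret survives linearly many adaptive corruptions, and the breakdown point does not depend on $K$. By Theorem 1(b), the exponential in part (b) cannot be removed by any choice of robust estimator or sampling rule.

## 5 Robust linear contextual bandits

### 5.1 Problem setting

In round $t$ the player receives a finite set $A_t\subset\mathbb R^d$, drawn i.i.d. from an arbitrary unknown law, and pulls $\hat{\mathbf x}^t\in A_t$. The clean reward lies in $[0,1]$ and has mean $\langle\mathbf w^*,\hat{\mathbf x}^t\rangle$. As in Liu et al. (2024), we assume $\|\mathbf x\|_2\le1$ for every arm and $\|\mathbf w^*\|_2\le\sqrt d$. No regularity of the contexts is assumed.

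### 5.2 Adversary model and notion of regret

The adversary is that of Sect. 4.2. It sees the contexts but cannot alter them. The regret is

$$\bar R_T^*=\mathbb E\sum_{t\le T}\Big(\max_{\mathbf x\in A_t}\langle\mathbf w^*,\mathbf x\rangle-\langle\mathbf w^*,\hat{\mathbf x}^t\rangle\Big).$$

A *rule* $\pi$ selects an arm $\pi(A)$ from each context set $A$. Its value $V(\pi)$ is its expected clean reward. A fixed rule produces i.i.d. clean rewards, so Lemma 1 and Theorem 2 apply to rules as they do to arms.

### 5.3 Every learnable problem tolerates corruption

Our first result does not need linearity. It holds for any family of mean-reward functions on any spaces of contexts and arms, with i.i.d. contexts and rewards in $[0,1]$.

**Theorem 3** *Let $\varepsilon\le1/2$. Suppose some algorithm, given $n$ uncorrupted rounds with Bernoulli rewards from any member of the family, returns an $\varepsilon$-optimal rule with probability at least $1/2$. Then some policy achieves, on every member and against every adversary satisfying (1),*

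$$\bar R_T^*\le(2\eta+C\varepsilon)T\qquad\text{for all }T\ge\exp(C2^n/\varepsilon^2).$$

The proof runs the given algorithm on invented rewards, a device also used by Hanneke and Wang (2025). Theorem 6 will show that the double exponential is necessary.

### 5.4 BURST-LIN: a robust algorithm for linear contextual bandits

For linear rewards, we can trade accuracy for time. Following Hanna et al. (2023), we represent a rule by its mean feature vector. We then measure only a few representative rules.

**Lemma 2** *Let $U$ be a finite subset of a space of dimension $M$. There are $\mathbf u_1,\dots,\mathbf u_{2M}\in U$, possibly with repetitions, such that every $\mathbf u\in U$ equals $\sum_i\alpha_i\mathbf u_i$ for some $\boldsymbol\alpha$ with $\|\boldsymbol\alpha\|_2\le1$.*

Such a list is a volumetric spanner (Hazan and Karnin 2016; Bhaskara et al. 2023). We apply the lemma to tensor powers, as Barvinok (2014) does in approximating convex bodies.

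**Algorithm 2** BURST-LIN

*Input:* integers $k,g\ge1$. Set $M=\binom{d+k-1}{k}$ and $L=\lceil2M/g\rceil$. Let $\mathcal W$ be an $\eta$-net of the ball of radius $\sqrt d$ with $|\mathcal W|\le(3\sqrt d/\eta)^d$. Let $\Pi$ consist of the greedy rules $A\mapsto\arg\max_{\mathbf x\in A}\langle\mathbf w,\mathbf x\rangle$ for $\mathbf w\in\mathcal W$, with ties broken lexicographically.

1. Play arbitrarily for $n_0=\lceil g\eta^{-2}\log(2(|\mathcal W|+gL)/\eta)\rceil$ rounds. For $\pi\in\Pi$, set $\mathbf z_\pi=n_0^{-1}\sum_{t\le n_0}\pi(A_t)$.
2. Apply Lemma 2 to $\{\mathbf z_\pi^{\otimes k}\}$. Pad the list with repetitions to obtain rules $\pi_1,\dots,\pi_{gL}$, and split them into $L$ groups of size $g$.
3. Process the groups in turn. If a group starts after $t$ rounds, play each of its rules $\lceil t/g\rceil$ times. Let $y_i$ be the average observed reward of $\pi_i$.
4. Find $\hat{\mathbf w}$ such that $\sum_{i\in G}|\langle\hat{\mathbf w},\mathbf z_{\pi_i}\rangle-y_i|\le4\eta g$ for every group $G$. If none exists, take $\hat{\mathbf w}=\mathbf 0$.
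5. In all remaining rounds, play the rule in $\Pi$ that maximizes $\langle\hat{\mathbf w},\mathbf z_\pi\rangle$.

**Theorem 4** *Let $D\ge C$. With suitable $k$ and $g$, BURST-LIN has $\bar R_T^*\le D\eta T$ for all $T\ge(d/\eta)^CH$, where*

$$H=\exp\Big(\exp\big(C(1+d/D^2)\log D\big)\Big).$$

*If $D\ge C\sqrt d$, the same holds with $H=\exp(Cd^2/D^2)$.*

For a fixed set of arms, the second bound can be improved by choosing at random how accurately each arm is measured. The estimator is a randomized multilevel estimator in the style of Rhee and Glynn (2015).

**Theorem 5** *Suppose the same $N$ arms are available in every round, and $D\ge C\sqrt d\log(2N)$. Some policy has $\bar R_T^*\le D\eta T$ for all*

$$T\ge(d/\eta)^C\exp\big(C(d/D)\log(2d)\log(2N)\big).$$

### 5.5 Data hardness

The next theorem shows that these horizons are forced by the problem.

**Theorem 6** *Let $1\le D\le c/\eta$. In each of the following cases, every policy has $\bar R_T^*>D\eta T$ for some instance and some adversary satisfying (1).*

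*(a) $D\le cd$ and $T\le\exp(cd/D)$. The instance has $d$ fixed arms.*

*(b) $D\le c\sqrt d$ and $T\le\exp(\exp(cd/D^2))$. The instance has $O(D)$ arms per round and a known context law.*

The instance in (b) consists of many unrelated small bandit problems, one of which is presented in each round. To exhaust the budget, the player must guess the best arms of many of them at once. A guess succeeds with exponentially small probability, and $T$ rounds allow only about $\log T$ effectively different guesses.

In this instance every gap exceeds $8\eta$, while the stochastic adversary shifts each expected reward by at most $\eta$. Ordinary elimination in each context then has regret $O(d\log T/\eta)$ against that adversary. This is the separation announced in Sect. 1.

For fixed $\eta$ and $D$, uniform exploration learns the same family to accuracy $\eta$ from $n=O(d)$ clean rounds. So the horizon in Theorem 3, with $\varepsilon=\eta$ a small constant, cannot be reduced below $\exp(\exp(\Omega(n)))$.

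**Breakdown point analysis** We finally determine when the uncorrupted regret can be sub-linear. Here rewards and corruptions may be unbounded, provided the means lie in $[0,1]$.

Let $\mathcal M$ be a family of instances with a common known context law, each having an almost surely unique best arm. Write $\nu(\mathbf x)$ for the reward law of arm $\mathbf x$ in instance $\nu$. Two instances *conflict* if their best arms differ with positive probability. Assume that some pair conflicts, and set

$$\rho(\nu,\nu')=\mathbb E_A\max_{\mathbf x\in A}\mathrm{TV}\big(\nu(\mathbf x),\nu'(\mathbf x)\big),\qquad\eta^*=\frac12\inf_{\nu,\nu'\text{ conflict}}\rho(\nu,\nu').$$

**Theorem 7** *Suppose $\mathcal M$ is totally bounded under $\rho$. Its minimax uncorrupted regret is $O(\log T)$ if $\eta<\eta^*$, and $\Omega(T)$ if $\eta>\eta^*$.*

For a bounded family of linear models with $\mathcal N(0,\sigma^2)$ noise, this gives

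$$\eta^*=\inf_{\mathbf w,\mathbf w'\text{ conflict}}\mathbb E_A\,\Phi\Big(\max_{\mathbf x\in A}\frac{|\langle\mathbf w-\mathbf w',\mathbf x\rangle|}{2\sigma}\Big)-\frac12,$$

where $\Phi$ is the standard normal distribution function. This answers the question of Kapoor et al. for i.i.d. contexts, except at $\eta=\eta^*$. For $K$ Gaussian arms with gaps at least $\Delta$, the threshold is $\Phi(\Delta/2\sigma)-1/2$ for every $K$.

## 6 Discussion and future work

The adaptive adversary has a size-independent cost in the long run. On unrestricted contexts, however, no algorithm reaches that cost at a realistic horizon. This explains the role of assumptions such as subset regularity: some such assumption is needed for *fast* robust learning, though not for robust learning as such.

Our bounds leave two gaps. For general contexts and $D\gg\sqrt d$, the logarithm of the required horizon lies between $d/D$ and $(d/D)^2$. For $D\ll\sqrt d$, a factor $\log D$ separates the inner exponents. In addition, BURST-LIN enumerates a net, and we have not tried to make it computationally efficient.

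## A Proofs from Sect. 4

If an algorithm is still exploring at time $T$, we analyze it as though it continued with no further corruption. This can only increase its regret.

Theorems 1 and 6 rest on the following lemma, which we state for the contextual setting.

**Lemma 3** *Consider two Bernoulli instances with the same context law and means $\mu(\mathbf x)\le\mu'(\mathbf x)\le3/4$. Suppose rounds are marked as a function of the observed history and the current arm, so that always*

$$\sum_{s\le t,\ s\text{ marked}}\big(\mu'(\hat{\mathbf x}^s)-\mu(\hat{\mathbf x}^s)\big)\le\eta t/36\qquad\text{for all }t.$$

*Let $Q$ be the law of the observed history when marked rounds pay according to $\mu$ and the others according to $\mu'$. On instance $\mu'$ there is an adversary satisfying (1) under which every event $F$ of the observed history has probability at least $Q(F)/2$.*

*Proof* First ignore the budget. In a marked round, let the adversary change a clean 1 to 0 with probability $1-\mu/\mu'$. The observed history then has law $Q$.

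The policy and the marks depend on the rewards only through their observed values. Hence, given the entire observed history, the changes are independent. A marked round that shows 0 was changed with probability $(\mu'-\mu)/(1-\mu)\le4(\mu'-\mu)$. No other round was changed.

If (1) fails, then for some $k\ge1$ at least $k$ changes occur in rounds $t<k/\eta$. The conditional expected number of changes in those rounds is at most $k/9$. So (1) fails with conditional probability at most

$$\sum_{k\ge1}\frac{(k/9)^k}{k!}\le\sum_{k\ge1}(e/9)^k<\frac12.$$

The actual adversary acts in the same way, but stops for good just before it would violate (1). □

*Proof of Theorem 1* Fix a policy. Let $P$ be the law of its uncorrupted run on a reference Bernoulli instance, specified below. Let $N_i(t)$ count the pulls of arm $i$ through round $t$. Fix $\theta\in(0,1/4]$ and an integer $m\ge1$, and put $\beta=\eta/(36\theta)$. Call arm $i$ *exposed* at the first time $t$ with $N_i(t)>m+\beta t$. Define

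$$F_i=\{i\text{ is not exposed by time }T,\ \ N_i(T)\le T/2\}.$$

*Step 1: exposure is slow.* Suppose arms $i_1,\dots,i_k$ are exposed at times $t_1<\dots<t_k$. Put $y_l=\sum_{j\le l}N_{i_j}(t_j)$. Since $y_{l-1}\le t_l$, we have $y_l>(1+\beta)y_{l-1}+m$. These arms are therefore pulled more than

$$G_k:=m\sum_{j=0}^{k-1}(1+\beta)^j\ \ge\ mk(1+\beta)^{(k-1)/2}\tag{2}$$

times in total. The inequality is AM–GM.

*Step 2: an unexposed arm may be the best.* Suppose arm $i$ has reference mean $1/2$ and $P(F_i)\ge1/3$. Raise its mean to $1/2+\theta$. Mark the pulls of $i$ that come after its first $m$ pulls and strictly before its exposure. At most $\beta t$ rounds are marked by time $t$, so Lemma 3 applies.

On $F_i$, the law $Q$ agrees with the law $Q'$ in which only the first $m$ pulls of $i$ have the raised mean. By data processing and the chain rule,

$$P(F_i)\log\frac1{Q'(F_i)}-\log2\le\mathrm{KL}(P\|Q')\le\frac{16}3m\theta^2.$$

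So on the raised instance, some adversary satisfying (1) gives $F_i$ probability at least

$$\tfrac1{16}\exp(-16m\theta^2).\tag{3}$$

*Part (a).* Take all reference means equal to $1/2$, with $m=\lceil\theta^{-2}\rceil$ and $k=\lceil K/2\rceil$. If $\beta\ge1$, no arm is ever exposed. If $T\le G_k$, at most $k-1$ arms are exposed. At most one arm is pulled more than $T/2$ times. In either case, at least $K-k\ge K/3$ of the events $F_i$ occur on every run, so some $i$ has $P(F_i)\ge1/3$. By (3),

$$\mathcal R_T\ge c\theta T\qquad\text{whenever }\beta\ge1\text{ or }T\le G_k.\tag{4}$$

We apply (4) with three values of $\theta$. The value $\theta=\eta/36$ gives $\beta=1$. The value $\theta=\min\{1/4,\sqrt{K/(2T)}\}$ gives $G_k\ge K/(2\theta^2)\ge T$.

For the third value we may assume $K\ge4$, since otherwise the last term in the theorem is $O(\eta T)$. When $\beta<1$, (2) and $1+\beta\ge e^{\beta/2}$ give

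$$G_k\ge\frac K{2\theta^2}\exp\Big(\frac{\eta K}{576\,\theta}\Big).\tag{5}$$

Put $x=\eta^2KT$ and $\theta=\min\{1/4,\ \eta K/(576\log(2+x))\}$. Either $\beta\ge1$, or (5) gives $G_k\ge(2+x)/(\eta^2K)\ge T$. The largest of the three resulting bounds proves (a).

*Part (b).* Give arm 1 the reference mean $1/2+\Delta$, and all other arms the mean $1/2$. Take $\theta=2\Delta$, $k=\lceil(K-1)/2\rceil$ and $m=\lfloor\log T/(128\Delta^2)\rfloor$. The reference and raised instances all have gaps at least $\Delta$. For large $T$, we have $G_k\le T/2$.

Suppose that, with probability at least $1/3$, arms $2,\dots,K$ receive more than $G_k$ pulls in total. Then the regret on the reference instance is at least $\Delta G_k/3$.

Otherwise, with probability at least $2/3$, at least half of $F_2,\dots,F_K$ occur. Some $i$ then has $P(F_i)\ge1/3$. By (3), the regret on the raised instance is at least $\Delta\sqrt T/32$.

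For large $T$ the first bound is the smaller. Substituting $\beta=\eta/(72\Delta)\le1$ in (2) proves (b). □

*Proof of Lemma 1* At most $\eta(t+n)$ rewards in the burst are corrupted. They move the average by at most $\eta+\eta t/n\le\eta+\gamma/2$. By Hoeffding's inequality, the clean average errs by more than $\gamma/2$ with probability at most $2e^{-n\gamma^2/2}\le\delta$.

The burst ends by time $(1+2\eta/\gamma)t+1+2\gamma^{-2}\log(2/\delta)$. The second claim follows by induction. □

*Proof of Theorem 2* Call phase $j$ good if all its estimates are within $\eta+\gamma_j$ of their means. It fails to be good with probability at most $\delta_j$.

If the first $j$ phases are good, a best arm is still active and every active arm has gap at most $g_j:=4(\eta+2^{-j})$. This also holds for $j=0$. If all phases are good, the final arm has gap at most $2\eta+2\varepsilon$, which accounts for the last term in the theorem.

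If $j$ is the first bad phase, then every round from that phase onward costs at most $g_{j-1}$. Let $t_j$ be a deterministic bound on the end of phase $j$. The remaining regret is at most

$$\sum_{j\le J}g_{j-1}(t_j+\delta_jT).$$

We have $g_{j-1}\le8(\eta+\varepsilon)2^{J-j}$ and $\sum_{j\le J}2^j\le4/\varepsilon$. By Lemma 1 we may take

$$t_j=Ce^{8\eta K/\varepsilon}K4^j\big(\log(2K/\delta)+J-j\big).$$

The summands decay geometrically in $J-j$, and summing them gives the claim. □

*Proof of Corollary 1* For (a), put $x=\eta^2KT\ge K$, $\delta=1$ and $\varepsilon=\eta+16\eta K/\log x$. If $\varepsilon>1/2$, use the trivial bound $T$. Otherwise

$$\frac K{\varepsilon^2}e^{8\eta K/\varepsilon}\log(2K)\le T\,\frac{\log^2x\,\log(2x)}{256\sqrt x}\le CT,$$

so Theorem 2 gives regret at most $C\varepsilon T$. The lower bound is Theorem 1(a).

For (b) and the first half of (c), take $\varepsilon=(\Delta-2\eta)/4$ and $\delta=1/T$. The indicator in Theorem 2 vanishes, and $\varepsilon\ge\Delta/8$ when $\Delta\ge4\eta$.

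For the second half of (c), take two Bernoulli instances with different best arms. Give the best arm the mean $(1+\Delta)/2$ and all others the mean $(1-\Delta)/2$. Their distance $\rho$ is $\Delta$, so Theorem 7 applies. □

## B Proofs from Sect. 5

*Proof of Theorem 3* Let $r=\lceil\log_2(1/\varepsilon)\rceil$. Play arbitrarily for $rn$ rounds, and record the contexts in $r$ blocks of length $n$. For each block, draw an independent random seed. Simulate the given algorithm with this seed and these contexts on each of the $2^n$ binary reward strings. This produces a list of $K=r2^n$ rules.

A true uncorrupted run on a block would follow one of these strings. So each block contributes an $\varepsilon$-optimal rule with probability at least $1/2$, independently of the others. The list therefore contains such a rule with probability at least $1-\varepsilon$.

Run BURST-MAB on the list with $\delta=\varepsilon$. It starts at time $rn\le K$, which by Lemma 1 changes only the constant in Theorem 2. The total regret is at most

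$$(2\eta+C\varepsilon)T+CK\varepsilon^{-2}e^{8\eta K/\varepsilon}\log(2K/\varepsilon).$$

For the stated horizons, the second term is at most $\varepsilon T$. □

*Proof of Lemma 2* We use the standard exchange argument. Work in the span of $U$, of dimension $M'\le M$. Choose the list to maximize $\det S$, where $S=\sum_i\mathbf u_i\mathbf u_i^\top$. For $\mathbf u\in U$, put

$$\ell=\mathbf u^\top S^{-1}\mathbf u,\qquad\ell_i=\mathbf u_i^\top S^{-1}\mathbf u_i,\qquad\alpha_i=\mathbf u^\top S^{-1}\mathbf u_i.$$

Then $\mathbf u=\sum_i\alpha_i\mathbf u_i$, $\sum_i\alpha_i^2=\ell$ and $\sum_i\ell_i=M'$. Replacing $\mathbf u_i$ by $\mathbf u$ multiplies the determinant by $(1-\ell_i)(1+\ell)+\alpha_i^2$, which must be at most 1. Summing over $i$ gives $(2M-M')(1+\ell)+\ell\le2M$. Hence $\ell\le1$. □

*Proof of Theorem 4* By Hoeffding's inequality and a union bound, the following both hold with probability at least $1-\eta$:

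- $|\langle\mathbf w^*,\mathbf z_\pi\rangle-V(\pi)|\le\eta$ for all $\pi\in\Pi$.
- The clean average of each $\pi_i$ in step 3 is within $\eta$ of $V(\pi_i)$.

For the second statement, note that each rule is played at least $n_0/g$ times. Assume both statements from now on.

Consider a group that starts after $t$ rounds, and let $n=\lceil t/g\rceil$. At most $\eta(t+gn)\le2\eta gn$ of its rewards are corrupted. The absolute changes in its $g$ averages therefore sum to at most $2\eta g$. It follows that $\mathbf w^*$ is feasible in step 4.

Put $\mathbf v=\hat{\mathbf w}-\mathbf w^*$. Then $\sum_{i\in G}|\langle\mathbf v,\mathbf z_{\pi_i}\rangle|\le8\eta g$ for every group $G$. Pair the representation of $\mathbf z_\pi^{\otimes k}$ from Lemma 2 with $\mathbf v^{\otimes k}$. By Cauchy–Schwarz, for every $\pi\in\Pi$,

$$\langle\mathbf v,\mathbf z_\pi\rangle^{2k}\le\sum_i\langle\mathbf v,\mathbf z_{\pi_i}\rangle^{2k}\le L(8\eta g)^{2k}.$$

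The net point nearest to $\mathbf w^*$ gives a $2\eta$-optimal rule. So the rule chosen in step 5 is suboptimal by at most $4\eta+16\eta gL^{1/(2k)}$. Each group takes the clock from $t$ to at most $2t+g$. Including the failure probability, we obtain

$$\bar R_T^*\le2^L(n_0+g)+21\,\eta gL^{1/(2k)}\,T.\tag{6}$$

For the first claim, take $g=1$ and $k=\lceil C_1d/D^2\rceil$. Then $L\le2(e(1+d/k))^k$, so

$$L^{1/(2k)}\le\sqrt{2e(1+D^2/C_1)},\qquad\log L\le C(1+d/D^2)\log D.$$

When the constant $C_1$ and $D$ are large enough, the last term of (6) is at most $D\eta T/2$.

For the second claim, let $D\ge84\sqrt d$. Take $k=1$ and $g=\min\{2d,\lfloor D^2/(84^2d)\rfloor\}$. Then $g\sqrt L\le2\sqrt{dg}\le D/42$ and $L\le1+Cd^2/D^2$. Again the last term of (6) is at most $D\eta T/2$.

In both cases, the first term of (6) is at most $D\eta T/2$ for the stated horizons. □

*Proof of Theorem 5* Apply Lemma 2 to the arms. This gives $\mathbf x_1,\dots,\mathbf x_m$ with $m=2d$, and coefficients $\boldsymbol\alpha(\mathbf x)$ for every arm $\mathbf x$. Put

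$$J=\lceil\log_2\sqrt m\rceil,\qquad h=c_1D\eta/\log(2N),\qquad h_j=2^{-j}h,$$

where $c_1$ is a small constant. The assumption on $D$ ensures that $h_J\ge4\eta$.

*The policy.* Process the arms $\mathbf x_i$ in turn, starting each at level $j=0$. At level $j$, obtain $y_{ij}$ from $\mathrm{BURST}(h_j/2,\ \eta/(m(J+1)))$. If $j<J$, then toss a fresh fair coin to decide whether to continue to level $j+1$. Let $J_i$ be the last level visited, let $\omega_{ij}=2^j\,\mathbb I\{J_i\ge j\}$, and set

$$\hat\mu_i=y_{i0}+\sum_{j=1}^{J_i}\omega_{ij}(y_{ij}-y_{i,j-1}).$$

Afterwards, always pull the arm that maximizes $\sum_i\alpha_i(\mathbf x)\hat\mu_i$.

*Accuracy.* Let $b_{ij}$ be $\langle\mathbf w^*,\mathbf x_i\rangle-y_{ij}$ clipped to $[-h_j,h_j]$, with $b_{ij}=0$ at unvisited levels. By Lemma 1, with probability at least $1-\eta$ no clipping occurs. In that case, summation by parts shows that $\hat\mu_i-\langle\mathbf w^*,\mathbf x_i\rangle$ equals

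$$e_i:=\sum_{j<J}(\omega_{i,j+1}-\omega_{ij})b_{ij}-\omega_{iJ}b_{iJ}.$$

Let $\mathbb E_i$ denote expectation given everything before arm $i$ is processed. Each coin is tossed after the corresponding $b_{ij}$ is determined, so the sum over $j<J$ has conditional mean zero. Hence $|\mathbb E_ie_i|\le h_J\le h/\sqrt m$.

Also $|e_i|\le h(J_i+1)$, and $J_i\ge j$ has conditional probability at most $2^{-j}$. For $|\lambda|\le1/2$, it follows that

$$\mathbb E_ie^{\lambda e_i/h}\le1+\frac{|\lambda|}{\sqrt m}+\lambda^2\,\mathbb E_i\big[(J_i+1)^2e^{(J_i+1)/2}\big]\le\exp\Big(\frac{|\lambda|}{\sqrt m}+C\lambda^2\Big).$$

Since $\|\boldsymbol\alpha(\mathbf x)\|_2\le1$, iterating over $i$ gives $\mathbb E\exp(\pm\sum_i\alpha_i(\mathbf x)e_i/(2h))\le C$. Therefore

$$\mathbb E\max_{\mathbf x}\Big|\sum_i\alpha_i(\mathbf x)e_i\Big|\le Ch\log(2N).$$

For small $c_1$, the final arm has expected gap at most $D\eta/2$.

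*Time.* By Lemma 1, exploration lasts at most $(d/\eta)^C\exp(\sum_iX_i)$ rounds, where $X_i=\sum_{j\le J_i}4\eta/h_j$. The $X_i$ depend only on the coins, so they are independent. They lie in $[0,2]$ and have mean $4\eta(J+1)/h$. Since $e^x\le1+4x$ on $[0,2]$, the expected duration is at most

$$(d/\eta)^C\exp\big(16m\eta(J+1)/h\big).$$

For the stated horizons, this is at most $D\eta T/2$. □

*Proof of Theorem 6* For (a), take the $d$ coordinate vectors as arms. Apply (4) and (5) with $K=d$ and $\theta=C_1D\eta$, for a large constant $C_1$.

For (b), set

$$\lambda=\lfloor288D\rfloor+1,\qquad K=128\lambda,\qquad n=\lfloor d/K\rfloor,\qquad\theta=\eta\lambda/36.$$

For small $c$, we have $\theta\le1/4$ and $n\ge d/(2K)$.

*The instances.* Index $nK$ of the coordinates by $[n]\times[K]$. In round $t$, a type $u_t$ is drawn uniformly from $[n]$, and the arms are the coordinate vectors indexed by $(u_t,a)$ for $a\in[K]$. Rewards are Bernoulli.

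In the reference instance every mean is $1/2$. For $\sigma\in[K]^n$, instance $\sigma$ raises the mean of each arm $(u,\sigma_u)$ by $\theta$. Let $H_t$ count the rounds $s\le t$ in which the player pulls $(u_s,\sigma_{u_s})$. Call these rounds *hits*.

*Step 1: moments of the number of hits.* Run the policy on the uncorrupted reference instance, continuing arbitrarily after time $T$. Draw $\sigma$ uniformly and independently of this run. We claim that for all integers $t,q\ge1$,

$$\mathbb E(H_t/t)^q\le\Big(\frac1K+\frac{q-1}t+\frac{q-1}n\Big)^q.\tag{7}$$

The left side is the probability that $q$ independent uniform rounds $s_1,\dots,s_q\in[t]$ are all hits. Given the run and these rounds, this probability is at most $K^{-Z}$, where $Z$ is the number of distinct types among them. This bound does not involve the player's choices.

Now reveal the rounds and their types one at a time. A new draw repeats an earlier round with probability at most $(q-1)/t$. Otherwise its type is uniform, and repeats an earlier type with probability at most $(q-1)/n$. Each draw that repeats no type multiplies $K^{-Z}$ by $1/K$. This proves (7).

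*Step 2: hits are rare at all times.* Apply (7) with $t=2^j\lambda$ and $q=\lceil\min\{t,n\}/(2K)\rceil$. Its right side is then at most $(2/K)^q$. By Markov's inequality,

$$\mathbb P\big(H_{2^j\lambda}>2^{j-1}\big)\le(4\lambda/K)^q\le32^{-\lceil2^{j-8}\rceil}+32^{-n/(2K)}.$$

Also $\mathbb P(H_\lambda>0)\le\lambda/K=1/128$.

Let $F$ be the event that $H_t\le t/\lambda$ for all $t\le T$. It holds if $H_\lambda=0$ and $H_{2^j\lambda}\le2^{j-1}$ for all $j\ge1$ with $2^{j-1}\lambda<T$. There are at most $\log_2T$ such $j$. Hence

$$\mathbb P(F^c)\le\frac1{128}+\sum_{j\ge1}32^{-\lceil2^{j-8}\rceil}+32^{-n/(2K)}\log_2T\le0.27+32^{-d/(4K^2)}\log_2T.$$

Since $K=O(D)$, the hypotheses of (b) make this less than $1/2$ when $c$ is small. Fix a $\sigma$ for which $F$ has probability at least $1/2$ in the reference run.

*Step 3: the adversary hides the hits.* On instance $\sigma$, mark each hit as long as $H_s\le s/\lambda$ has held in every round, including the current one. Since $\theta/\lambda=\eta/36$, Lemma 3 applies.

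On $F$ all hits are marked, so $Q$ agrees there with the reference law. Thus some adversary satisfying (1) gives $F$ probability at least $1/4$. On $F$, at least $T/2$ rounds are not hits, and each of them costs $\theta$. Therefore

$$\bar R_T^*\ge\theta T/8=\eta\lambda T/288>D\eta T.\qquad\square$$

*Proof of Theorem 7* *Below the threshold.* Put $\gamma=(\eta^*-\eta)/3$ and fix a finite $\gamma$-net of $\mathcal M$. For each conflicting pair $\nu,\nu'$ in the net, consider the rule that pulls the arm on which their TV distance is largest. Under this rule, some event about the context and reward has probabilities under $\nu$ and $\nu'$ that differ by $\rho(\nu,\nu')\ge2\eta^*$. This is a Scheffé test (Devroye and Lugosi 2001).

Estimate the probability of each such event by applying $\mathrm{BURST}(\gamma,1/T)$ to its indicator. The number of tests does not depend on $T$. By Lemma 1 they take $O(\log T)$ rounds, and all estimates are accurate to $\eta+\gamma$ with probability $1-O(1/T)$.

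Say that a net point *passes* if its prediction differs from the estimate by less than $\eta^*$ in each of its tests. Two conflicting points cannot both pass. When the estimates are accurate, the net point nearest to the truth passes, because $\eta+2\gamma<\eta^*$. That point does not conflict with the truth, because $\gamma<2\eta^*$. So the optimal rule of any passing point is optimal for the truth, and we play it in all remaining rounds.

*Above the threshold.* Choose conflicting $\nu,\nu'$ with $\rho:=\rho(\nu,\nu')<2\eta\le1$. On either instance, the adversary leaves the first $t_0$ rounds clean. After that it uses a maximal coupling to turn the reward law of the pulled arm $\mathbf x$ into $(\nu(\mathbf x)+\nu'(\mathbf x))/2$. It stops for good if it would violate (1).

Given the past, each round requires a corruption with probability at most $\rho/2<\eta$. By the Azuma–Hoeffding inequality, whatever happens in the first $t_0$ rounds, the adversary ever has to stop with probability at most $\sum_{t>t_0}e^{-2(\eta-\rho/2)^2t}$. Choose $t_0$ so that this is at most $1/4$.

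Couple the two runs using the same contexts and the same random seed for the player. The first $t_0$ rewards can be made to agree with probability at least $(1-\rho)^{t_0}$. The later rewards can be made to agree as long as neither adversary stops. So the runs are identical with probability at least $(1-\rho)^{t_0}/2$, which does not depend on the policy or on $T$.

Let $f(A)$ be the minimum, over $\mathbf x\in A$, of the sum of the gaps of $\mathbf x$ in the two instances. Since they conflict, $\mathbb Ef(A)>0$. On identical runs, the two regrets sum to at least $\sum_{t\le T}f(A_t)$. This sum exceeds $T\,\mathbb Ef(A)/2$ with probability tending to one. Hence one of the two instances has regret $\Omega(T)$. □
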